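# The Price of Discarding Timestamps in Temporal Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence models often receive irregularly spaced events whose timestamps have been removed or rounded. We ask how much data makes up for this loss when the goal is to learn the temporal kernel of a Gaussian process. Under Poisson sampling, the kernel is known to be identifiable from the ordered values alone, through an unstable inversion of their lag covariances. The ordered values are not Gaussian, however, so their higher moments might support a much better estimator. We prove that in the worst case they do not. For finite-range kernels with $\beta$ derivatives, the minimax $L^2$ error from $n$ events is $(\log n)^{-\beta+o(1)}$, against $O(n^{-\beta/(2\beta+1)})$ with timestamps. Learning a linear system of order $P$ takes $\exp(P^{1+o(1)})$ events. If timestamps are rounded to a precision $\Delta\ge n^{-1/(2\beta+1)}$, the error is $\Delta^\beta$ up to logarithmic factors, even when the order inside each bin is kept. The lower bounds hold for every estimator, without observation noise, and after composition with any neural network kernel.

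## 1 Introduction

Recurrent, convolutional and attention models read events in order, but they do not automatically use the time between them. Xu et al. (2021) address this by multiplying the kernel of a network by a *temporal kernel*, which represents a continuous-time linear system and whose spectral density is learnt from data. As motivation, they observe that regular sampling changes the spectrum of a second-order system, and they suggest that the damage is greater when irregular events are binned or treated as equally spaced. Their experiments include networks that see only the order of randomly sampled observations.

A changed spectrum does not by itself mean that information is lost. Shapiro and Silverman (1960) showed that under Poisson sampling the change is invertible, and Masry (1980) constructed a consistent spectral estimator that never uses the sampling times. Enough data can therefore replace the clock. We ask how much is enough.

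Inverting lag covariances is severely ill-posed, but this does not settle the question. Once the times are hidden, the sequence is a mixture of Gaussians, and its higher moments carry further information about the kernel. A flexible model could use them, for instance by inferring each gap from the similarity of neighbouring values. A lower bound has to control the entire law of the sequence, which depends nonlinearly on the kernel.

We do this with a spectral ripple that is periodic in the *logarithm* of the frequency. Rescaling time shifts the phase of such a ripple by the same amount at every frequency. Continuing the scale factor to complex values then shows that the law of the data is almost independent of the phase. Our contributions are the following.

- We determine the minimax rate for learning a temporal kernel without timestamps, up to powers of $\log\log n$. Lag covariances already attain the optimal exponent.
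- We show that the sample complexity for systems of order $P$ lies between $e^{cP/\log P}$ and $e^{CP\log P}$. The two systems behind the lower bound can be distinguished from $O(P^3)$ timestamped events.
- We determine the cost of rounding timestamps, up to logarithmic factors.

## 2 Notations and Background

The kernel $k$ and spectral density $s$ of a centred stationary Gaussian process $f$ are related by $k(t)=\frac1{2\pi}\int s(\omega)e^{i\omega t}\,d\omega$. Events occur at the points $t_1<t_2<\cdots$ of a unit-rate Poisson process on $[0,\infty)$, independent of $f$. We write $y_i=f(t_i)$ for the values and $g_i=t_{i+1}-t_i$ for the gaps. Total variation distance is denoted by TV. Positive constants $c,C$ may change between lines and depend only on the smoothness indices $\beta$ and $p$ introduced below.

### 2.1 Temporal kernels and observation schemes

We study two classes of kernels. For an integer $\beta\ge1$, the class $\mathcal K_\beta$ consists of the kernels with

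$$k(t)=0\ \text{ for }|t|\ge1,\qquad \frac1{2\pi}\int(1+\omega^2)^\beta s(\omega)^2\,d\omega\le1 .$$

The class $\mathcal O_P$ consists of the kernels with $k(0)\le1$ that arise from the constant-coefficient systems of Xu et al. (2021):

$$a(d/dt)f=b(d/dt)\epsilon,\qquad s(\omega)=|b(i\omega)/a(i\omega)|^2. \tag{1}$$

Here $\epsilon$ is white noise, and $a,b$ are real polynomials with $\deg b<\deg a\le P$. Every root $\lambda$ of $a$ satisfies $\operatorname{Re}\lambda\le-1$ and $|\lambda|\le P$. This last condition excludes systems that are hard to learn merely because they are extremely slow or fast.

Time can be lost in two ways.

**Sequence only.** The learner sees $(y_1,\dots,y_n)$.

**Rounded timestamps.** For a bin width $\Delta\in\{1,\frac12,\frac14,\dots\}$, the learner sees the ordered list of pairs $(\lfloor t_i/\Delta\rfloor,y_i)$ with $t_i<n$.

Let $R_n^{\rm seq}$ and $R_n^\Delta$ denote the minimax risk $\inf_{\hat k}\sup_{k\in\mathcal K_\beta}\mathbb E\|\hat k-k\|_2$ in the two schemes.

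### 2.2 Difference between the sequence and its covariances

Since $t_{i+j}-t_i$ has a Gamma distribution, the lag covariances are

$$\gamma_j:=\mathbb E[y_iy_{i+j}]=\int_0^\infty k(t)\frac{t^{j-1}e^{-t}}{(j-1)!}\,dt,\qquad j\ge1. \tag{2}$$

They determine $k$, but they barely react to a smoothly windowed oscillation $\pm\cos(Mt)$ added to $k$. This would be the usual perturbation for a lower bound.

Higher moments get in its way. By Isserlis' formula, $\mathbb E[y_1^2y_2^2y_3^2]$ contains the term $8\,\mathbb E[k(g_1)k(g_2)k(g_1+g_2)]$. The product $\cos(Mg_1)\cos(Mg_2)\cos(M(g_1+g_2))$ has constant term $1/4$ for every $M$, so averaging over the gaps does not erase the sign of the perturbation. We need a perturbation that avoids such resonances at all orders.

## 3 Methodology

We first construct two kernels that are hard to distinguish without a clock, and then derive the rates. All proofs are in the Appendix.

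### 3.1 A ripple that is periodic in log-frequency

Fix an integer $p\ge1$. For a large integer $M$, set

$$\kappa=\log M,\qquad \alpha=\frac1{2\kappa},\qquad \delta=e^{-M\alpha/2}=e^{-M/(4\log M)} .$$

For $u>0$, define $\sigma(u)=(1+u^2)^{-p}$, $A(u)=\exp\big(-u^{-\kappa}-(u/2)^\kappa\big)$ and

$$s_\varphi(u)=\sigma(u)\Big[1+\tfrac18A(u)\cos(M\log u+\varphi)\Big]. \tag{3}$$

Extend these functions evenly. Write $s_+$ and $s_-$ for the phases $\varphi=0$ and $\varphi=\pi$. We call a pair of even spectral densities $s'_\pm$ *admissible* if $|s'_\pm-s_\pm|\le\delta\sigma$ everywhere. Since $A\ge e^{-2}$ on $[1,2]$, every admissible pair satisfies, for large $M$,

$$\tfrac12\sigma\le s'_\pm\le2\sigma,\qquad \|s'_+-s'_-\|_1\ge c,\qquad \|s'_+-s'_-\|_2\ge c. \tag{4}$$

The ripple can be realized both with finite range and by a system of finite order.

**Proposition 1.** *For all large $M$:*

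*(a) there is an admissible pair $\tilde s_\pm$ whose kernels vanish for $|t|\ge12M$;*

*(b) there is an admissible pair $\bar s_\pm(u)=|b_\pm(iu)|^2/(1+u^2)^{6M+p}$, where $b_\pm$ are real polynomials of degree at most $6M$.*

We state indistinguishability for the composed kernel of Xu et al. (2021). Let $\Sigma$ be any positive semidefinite kernel on the features with $\Sigma(\mathbf x,\mathbf x)>0$, and let $\mathbf x_1,\mathbf x_2,\dots$ be known features. Section 2 is the case $\Sigma\equiv1$.

**Proposition 2.** *Let $k'_\pm$ be the kernels of an admissible pair, with $M$ large. Suppose that, given the times, the values are centred Gaussian with covariance*

$$\Sigma(\mathbf x_i,\mathbf x_j)\,k'_\pm\big(B(t_i-t_j)\big),$$

*and let $\mathbb P_\pm$ be the laws of the observed data.*

*(a) In the sequence-only scheme with $B=12M$, for every $n$,*

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le Cn\,e^{-cM/\log M}.$$

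*(b) In the rounded scheme, take $M=\lceil20\log n\log\log n\rceil$, $L=\lceil2\log n/\log\log n\rceil$ and $B=384ML/\Delta$. Then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$ as $n\to\infty$, uniformly over $\Delta\ge1/n$.*

Here is the mechanism. The hidden gaps are integration variables, so we may multiply them all by $e^\zeta$. This replaces $\varphi$ by $\varphi-M\zeta$ in (3), and changes $\sigma$, $A$ and the gap density only mildly. Those mild changes stay under control for complex $\zeta$ of size $\alpha$. The probability of any event is therefore a periodic function of $\varphi$ that is holomorphic and bounded in a strip of half-width $M\alpha$, and such a function is nearly constant. The bound deteriorates exponentially with the number of events, so we apply it to short blocks, separated by randomized cuts that preserve holomorphy.

**Remark 1.** Adding independent noise to the values cannot increase TV. If each event reveals $d$ independent copies of the process at the same hidden time, as in a Gaussian layer of width $d$, part (a) holds with the bound $Cdn\,e^{-cM/(d\log M)}$.

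### 3.2 Learning from the sequence alone

**Theorem 1.** *For every integer $\beta\ge1$ and all large $n$,*

$$c\Big(\frac1{\log n\,\log\log n}\Big)^{\beta}\le R_n^{\rm seq}\le C\Big(\frac{\log\log n}{\log n}\Big)^{\beta}.$$

*The upper bound is attained by a linear function of the empirical lag covariances.*

Accuracy $\varepsilon$ thus takes $\exp(\varepsilon^{-1/\beta+o(1)})$ events. No architecture that receives only the ordered values can improve this exponent. A similar barrier holds within the parametric family (1).

**Theorem 2.** *Let $n^*(P,\varepsilon)$ be the least $n$ for which some sequence-only estimator has $\mathbb E\|\hat s-s\|_1\le\varepsilon$ throughout $\mathcal O_P$. There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all large $P$,*

$$e^{cP/\log P}\le n^*(P,\varepsilon)\le e^{CP\log P}\varepsilon^{-2}.$$

*The lower bound is witnessed by two systems with the same polynomial $a$. With exact timestamps on a horizon of length $CP^3$, these two systems can be distinguished with error probability at most $0.1$.*

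### 3.3 Learning from rounded timestamps

**Theorem 3.** *For every integer $\beta\ge1$, all large $n$ and every dyadic $\Delta\in[1/n,1]$,*

$$c\Big(\frac{\Delta}{\log^2n}\Big)^\beta\le R_n^\Delta\le C\Big(\Delta^\beta+n^{-\beta/(2\beta+1)}\Big).$$

In particular, exact timestamps give error $O(n^{-\beta/(2\beta+1)})$. For $\Delta\ge n^{-1/(2\beta+1)}$, the two bounds agree up to logarithms. The order of events keeps the kernel identifiable at any fixed $\Delta$, but it improves the effective resolution of the clock by a factor of at most $O(\log^2n)$.

## 4 Related work

**Spectral estimation under random sampling.** Identifiability from (2) is due to Shapiro and Silverman (1960); see also Beutler (1970). Masry (1978) obtained polynomial rates with known times, and the upper bound in Theorem 3 is of this classical type. The closest work is Masry (1980), which answered a question of Beutler by giving a consistent orthogonal-series estimator, with rates, when the times are unknown. Our upper bound in Theorem 1 adapts that approach to finite-range kernels. We know of no earlier lower bound over all estimators for this problem.

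**Parametric models.** Aït-Sahalia and Mykland (2003) measure the cost of unobserved sampling intervals through asymptotic variances in a fixed diffusion model. Bosserhoff et al. (2026) study estimation of systems of the form (1), driven by Lévy noise, under renewal sampling. Theorem 2 concerns how the cost of hidden times grows with the order.

**Trace reconstruction.** Observing values without their positions resembles a deletion channel. There, De et al. (2017) and Nazarov and Peres (2017) used complex analysis to obtain tight bounds for algorithms that use only means. Rivkin et al. (2025) proved a lower bound of $e^{\Omega(\sqrt m)}$ traces, over all algorithms, for recovering a string of $m$ probabilities. Our argument uses an exact dilation symmetry of continuous time, and it gives a lower bound that matches the elementary estimator in the exponent.

**Dilations and log-periodic functions.** Log-periodic functions are the classical unstable directions of Laplace inversion (McWhirter and Pike, 1978), and they give lower bounds for scale mixtures (Belomestny and Schoenmakers, 2016). In those problems the data depend linearly on the unknown function. Complex dilation is a standard device in spectral theory (Aguilar and Combes, 1971). We combine the two ideas to control a likelihood that is nonlinear in the unknown.

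## 5 Discussion

Removing timestamps from Poisson-sampled data preserves the identifiability of the temporal kernel, but turns a polynomial sample complexity into an exponential one. This gives an information-theoretic reason to pass continuous time to a sequence model, and Theorem 3 says how precise that time must be.

**Scope and limitation.** The exponents are sharp, but the bounds differ by $(\log\log n)^{2\beta}$ in Theorem 1 and by $\log^2P$ in the exponent of Theorem 2. Theorem 3 leaves a logarithmic gap. The results are worst-case statements about recovering the kernel, and they do not bound the error of next-event prediction. The upper bounds assume $\Sigma\equiv1$, and those in Theorems 1 and 3 use the finite range. We have not determined the optimal exponent for nonparametric classes with long tails, or treated event times that depend on the process. We report no experiments.

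## A Appendix

Throughout, $M$ is large in terms of $p$.

### A.1 Proof for Proposition 1

In the sector $0\le\arg u\le\alpha$, with $r=|u|$, we have

$$|1+u^2|\ge\tfrac12(1+r^2),\qquad |A(u)|\le A(r)^{1/2},\qquad |\cos(M\log u+\varphi)|\le e^{M\alpha}. \tag{A.1}$$

The second bound uses $\cos(\kappa\alpha)>1/2$.

Outside $I=[1/e,2e]$ we have $A(r)\le e^{-M}$. Also $A(r)\le e^{-1/r}$ for $r\le1$ and $A(r)\le e^{-r/2}$ for $r\ge2$, so $\int_0^\infty r^jA(r)^{1/4}dr\le C_j$ for every integer $j$. Consequently, for fixed $j$ and any function $x(r)\ge0$ with $x\ge\alpha/3$ on $I$,

$$\frac{e^{M\alpha}}\alpha\int_0^\infty r^jA(r)^{1/2}e^{-6Mx(r)}dr\le\frac{C_j}\alpha\big(e^{-M\alpha}+e^{M\alpha-M/4}\big)=o(\delta). \tag{A.2}$$

**(a)** The kernel $k_\varphi$ of $s_\varphi$ is a sum of two terms. The term from $\sigma$ is a polynomial in $|t|$ times $e^{-|t|}$. The other is

$$e_\varphi(t)=\frac1{8\pi}\operatorname{Re}\int_0^\infty\sigma(u)A(u)\cos(M\log u+\varphi)e^{iut}du .$$

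For $t>0$, (A.1) lets us rotate the contour to $u=re^{i\alpha}$ and differentiate under the integral. This gives

$$|e_\varphi^{(j)}(t)|\le Ce^{M\alpha}\int_0^\infty r^jA(r)^{1/2}e^{-rt\sin\alpha}dr .$$

Integrate over $t\ge6M$ and apply (A.2) with $x(r)=r\sin\alpha$. We obtain $\int_{|t|\ge6M}|k_\varphi^{(j)}|=o(\delta)$ for $0\le j\le2p$.

Fix a smooth even function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put $\tilde k_\varphi(t)=k_\varphi(t)\chi(t/(12M))$. Then

$$\big\|(1-d^2/dt^2)^p(k_\varphi-\tilde k_\varphi)\big\|_1=o(\delta).$$

Hence the Fourier transform $\tilde s_\varphi$ of $\tilde k_\varphi$ satisfies $|\tilde s_\varphi-s_\varphi|\le\delta\sigma$. In particular it is positive, so $\tilde k_\varphi$ is a kernel.

**(b)** Substitute $u=\tan(\theta/2)$ and expand the continuous function $A(u)\cos(M\log u+\varphi)$ in a cosine series in $\theta\in[0,\pi]$. With $v(u)=(1+iu)/(1-iu)$, its coefficients for $j\ge1$ are

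$$\xi_j=\frac4\pi\operatorname{Re}\int_0^\infty A(u)\cos(M\log u+\varphi)\,v(u)^j\,\frac{du}{1+u^2}.$$

Since $|v|\le1$ in the sector, we may again rotate to $u=re^{i\alpha}$. On this ray,

$$|v|^2=\frac{1-x}{1+x}\le e^{-2x},\qquad x=\frac{2r\sin\alpha}{1+r^2},$$

and $x\ge\alpha/3$ on $I$. Using $\sum_{j>6M}e^{-jx}\le e^{-6Mx}/x$ together with (A.1) and (A.2), we get $\sum_{j>6M}|\xi_j|=o(\delta)$.

Truncating the series at degree $6M$ in (3) therefore gives an admissible pair. Because $\cos\theta=(1-u^2)/(1+u^2)$, each member equals $(1+u^2)^{-6M-p}$ times a positive even polynomial of degree at most $12M$. By spectral factorization, that polynomial is $|b(iu)|^2$ for a real $b$ of degree at most $6M$. ∎

### A.2 Two lemmas on Gaussian laws

Fix $B>0$, together with $q$ distinct times and their features. For an even integrable function $\phi$, possibly complex-valued, define the symmetric matrix

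$$\mathbf C[\phi]_{jl}=\Sigma(\mathbf x_j,\mathbf x_l)\,\frac1{2\pi}\int\phi(u)e^{iuB(t_j-t_l)}du .$$

**Lemma A.1.** *Let $s$ be even, positive and integrable.*

*(a) $\mathbf C[s]$ is positive definite. If $|\phi|\le\epsilon s$, then $\|\mathbf C[s]^{-1/2}\mathbf C[\phi]\mathbf C[s]^{-1/2}\|_{\rm op}\le\epsilon$.*

*(b) Suppose $s\ge\sigma/2$, and $s'$ is real and even with $|s-s'|\le\epsilon\sigma$, where $\epsilon\le1/4$. Then $\mathrm{TV}\big(N(0,\mathbf C[s]),N(0,\mathbf C[s'])\big)\le\epsilon q$.*

*Proof.* Write $\Sigma(\mathbf x_j,\mathbf x_l)=\langle\mathbf v_j,\mathbf v_l\rangle$ with real vectors $\mathbf v_j\ne0$. For $\mathbf a\in\mathbb C^q$, put $V_{\mathbf a}(u)=\sum_ja_je^{-iuBt_j}\mathbf v_j$. Then

$$\mathbf a^*\mathbf C[\phi]\mathbf b=\frac1{2\pi}\int\phi(u)\,\langle V_{\mathbf a}(u),V_{\mathbf b}(u)\rangle\,du .$$

Linear independence of exponentials gives positive definiteness, and Cauchy–Schwarz gives the norm bound.

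In (b), part (a) shows that the eigenvalues $1+\mu_j$ of $\mathbf C[s]^{-1}\mathbf C[s']$ satisfy $|\mu_j|\le2\epsilon\le\frac12$. The Kullback–Leibler divergence is thus $\frac12\sum_j(\mu_j-\log(1+\mu_j))\le2q\epsilon^2$. Pinsker's inequality gives $\mathrm{TV}\le\epsilon\sqrt q\le\epsilon q$. ∎

Now let the $q$ times be a fixed selection from the partial sums $0,\,g_1,\,g_1+g_2,\dots$ of a vector $\mathbf g\in(0,\infty)^m$, where $m=0$ is allowed. Let $N_{\varphi,\mathbf g}$ denote the law $N(0,\mathbf C[s_\varphi])$ at these times.

**Lemma A.2 (complex dilation).** *Let $w$ be a real integrable function on $(0,\infty)^m$. Suppose that for each $\mathbf g$, the function $w_\zeta(\mathbf g)=e^{m\zeta}w(e^\zeta\mathbf g)$ extends holomorphically from real $\zeta$ to the disc $|\zeta|<2\alpha$, and that $\int|w_\zeta|\,d\mathbf g\le W$ on this disc. Then for every Borel set $E\subset\mathbb R^q$, the function $G(\varphi)=\int w(\mathbf g)N_{\varphi,\mathbf g}(E)\,d\mathbf g$ satisfies*

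$$|G(0)-G(\pi)|\le5\cdot3^{q/2}\,W\delta^2 .$$

*Proof.* For $|\zeta|<2\alpha$, real $\psi$ and $u>0$, define

$$s_{\zeta,\psi}(u)=e^{-\zeta}\sigma(e^{-\zeta}u)\Big[1+\tfrac18A(e^{-\zeta}u)\cos(M\log u+\psi)\Big],$$

and extend it evenly in $u$. The argument of the cosine is real. Since $|\kappa\zeta|<1$, we have $|A(e^{-\zeta}u)|\le1$. Moreover,

$$\frac{1+e^{-2\zeta}u^2}{1+u^2}=1+(e^{-2\zeta}-1)\frac{u^2}{1+u^2},$$

so $e^{-\zeta}\sigma(e^{-\zeta}u)/\sigma(u)$ is within $1/8$ of $1$ for large $M$. It follows that $|s_{\zeta,\psi}-\sigma|\le\sigma/3$.

Put $\mathbf C_0=\mathbf C[\sigma]$. By Lemma A.1(a), for every $\mathbf g$,

$$\mathbf C[s_{\zeta,\psi}]=\mathbf C_0^{1/2}(\mathbf I+\mathbf H)\mathbf C_0^{1/2},\qquad\|\mathbf H\|_{\rm op}\le\tfrac13,$$

where $\mathbf H$ is holomorphic in $\zeta$. With $\mathbf z=\mathbf C_0^{-1/2}\mathbf y$, the Gaussian density has the holomorphic continuation

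$$\Phi_{\zeta,\psi}(\mathbf g,\mathbf y)=\det(2\pi\mathbf C_0)^{-1/2}\exp\Big(-\tfrac12\operatorname{tr}\log(\mathbf I+\mathbf H)-\tfrac12\mathbf z^\top(\mathbf I+\mathbf H)^{-1}\mathbf z\Big).$$

We have $|\det(\mathbf I+\mathbf H)|\ge(2/3)^q$ and $\|(\mathbf I+\mathbf H)^{-1}-\mathbf I\|_{\rm op}\le1/2$. Therefore $\int|\Phi_{\zeta,\psi}|\,d\mathbf y\le(3/2)^{q/2}2^{q/2}=3^{q/2}$.

Consider

$$F(\zeta,\psi)=\int\!\!\int_Ew_\zeta(\mathbf g)\,\Phi_{\zeta,\psi}(\mathbf g,\mathbf y)\,d\mathbf y\,d\mathbf g .$$

The integrand is holomorphic in $\zeta$ and has $L^1$ norm at most $3^{q/2}W$. By the mean value inequality, it has an integrable majorant on each smaller disc. So $F$ is holomorphic in $\zeta$, and $|F|\le3^{q/2}W$.

For real $\zeta$, sampling the spectral density $s_\varphi$ at gaps $e^\zeta\mathbf g$ gives the same covariance as sampling $e^{-\zeta}s_\varphi(e^{-\zeta}u)=s_{\zeta,\varphi-M\zeta}(u)$ at gaps $\mathbf g$. The substitution $\mathbf g\mapsto e^\zeta\mathbf g$ in $G$ thus yields

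$$F(\zeta,\psi)=G(\psi+M\zeta).$$

In particular $G$ is continuous. Its Fourier coefficients $G_l$ satisfy

$$\frac1{2\pi}\int_0^{2\pi}F(\zeta,\psi)e^{-il\psi}d\psi=e^{ilM\zeta}G_l$$

for real $\zeta$, and hence on the whole disc. Taking $\zeta=-i\alpha\operatorname{sign}(l)$ gives $|G_l|\le3^{q/2}W\delta^{2|l|}$. The claim follows from $G(0)-G(\pi)=2\sum_{l\text{ odd}}G_l$. ∎

### A.3 Proof for Proposition 2

**Randomized cuts.** Let $h=12M/B$, so that the rescaled kernels of Proposition 1(a) vanish for $|t|\ge h$. Give each gap an independent threshold $\tau=h\exp(1+V/\kappa)$, where $V$ has density $Z_0^{-1}e^{-2\cosh v}$. Then

$$\Pr(\tau\notin[h,8h])\le\Pr(|V|>\kappa)\le Ce^{-M}. \tag{A.3}$$

A gap is *cut* if it exceeds its threshold. A *block* is a maximal run of points joined by uncut gaps.

Let $S(g)=\Pr(\tau\ge g)$, and put $x=\kappa\log(g/(eh))$. The formula

$$S(e^\zeta g)=Z_0^{-1}\int_x^\infty e^{-2\cosh(v+\kappa\zeta)}dv$$

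defines a holomorphic extension to $|\zeta|<2\alpha$. Since $\cos1>1/2$ and $\kappa\ge2$,

$$|S(e^\zeta g)|\le C\int_{x-1}^\infty e^{-\cosh v}dv\le C\exp\Big(-\frac16\Big(\frac g{eh}\Big)^\kappa\Big)\le Ce^{-4g/h}. \tag{A.4}$$

Define the *blocked model* as follows. Given the times and thresholds, the values in different blocks are independent, and each block has law $N(0,\mathbf C[s_\pm])$.

Suppose there are $\nu$ events and all thresholds are at least $h$. By Lemma A.1(b), replacing $s'_\pm$ by $\tilde s_\pm$ costs at most $2\delta\nu$ in TV. Under $\tilde s_\pm$, the blocks are exactly independent. Replacing $\tilde s_\pm$ by $s_\pm$ in each block costs at most $\delta\nu$ in total. The true and blocked conditional laws are therefore within $3\delta\nu$, and it remains to compare the two blocked models.

**(a)** Here $h=1$, and passing to the blocked models costs at most $Cn\delta$. Gaps are cut independently with some probability $\rho$, and $c\le\rho\le1-c$ by (A.3).

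Reveal which gaps are cut. The blocks are then independent, and the gaps within a block of $q$ events have density

$$w(\mathbf g)=\prod_{i=1}^{q-1}\frac{e^{-g_i}S(g_i)}{1-\rho}.$$

By (A.4), Lemma A.2 applies with $W\le C^q$. The two laws of this block are thus within $C_1^q\delta^2$, for a constant $C_1\ge2$.

Let $Q=\lfloor\log(1/\delta)/\log C_1\rfloor$. Some block has more than $Q$ events with probability at most $n(1-\rho)^Q\le Cn\delta^c$. Otherwise, the distances for the individual blocks sum to at most $n\delta$. The total is at most $Cn\delta^c$, which proves (a).

For $d$ independent copies, the bound in Lemma A.1(b) is multiplied by $d$, and $3^{q/2}$ becomes $3^{dq/2}$ in Lemma A.2. Taking $Q=\lfloor\log(1/\delta)/(d\log C_1)\rfloor$ proves Remark 1.

**(b)** Now $h=\Delta/(32L)$ and $\delta=n^{-5+o(1)}$. Treat the bin edges as additional points that carry no value, and define gaps, cuts and blocks using all points.

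With probability $1-o(1)$, there are at most $2n$ events, and each unit interval $[j,j+1)$ has fewer than $L$ of them. The latter holds because $n/L!\to0$. Condition on bin counts with these properties. Each bin then has at most $L$ gaps. These are uniform on the simplex where their sum is $\Delta$, independently across bins.

There are at most $3n^2$ gaps in all. By (A.3), all thresholds lie in $[h,8h]$ except with probability $Cn^2e^{-M}$. Passing to the blocked models therefore costs $o(1)$.

Reveal which gaps are cut, together with the thresholds of the cut gaps. Consider a bin with $\ell\ge1$ cut gaps whose thresholds sum to $\Theta$. Integrating out the cut gaps shows that its uncut gaps have density proportional to

$$\prod_iS(g_i)\,\Big(\Delta-\Theta-\sum_ig_i\Big)_+^{\ell-1}, \tag{A.5}$$

where $x_+^0$ means $\mathbf 1\{x>0\}$.

We switch the blocks that contain events from $s_+$ to $s_-$ one at a time, in at most $2n$ steps. For a given step, also reveal the lengths of all uncut gaps outside the block being switched. The values in other blocks are then conditionally independent of this block, and their law is unaffected by the switch.

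Call the revealed information *good* if every bin has a cut gap and all revealed lengths and thresholds are at most $8h$. Since $8hL=\Delta/4$, this holds whenever all thresholds are at most $8h$. It thus fails with probability at most $Cn^2e^{-M}$.

Given good information, the gaps of the block lie in at most two bins, so the block has $m\le2L$ gaps and $q\le2L$ events. By (A.5), the density of these gaps is

$$w^+(\mathbf g)=Z^{-1}\prod_{i=1}^mS(g_i)\prod_j(1-T_j/D_j)_+^{\ell_j-1}.$$

Here $j$ runs over those bins, and $T_j$ is the sum of the block's gaps in bin $j$. The revealed constants satisfy $D_j\ge3\Delta/4=24Lh$ and $1\le\ell_j\le L$. Let $w$ be the same expression with the positive parts removed, so that $w_\zeta$ is holomorphic. We need three estimates.

1. On $[0,h]^m$ we have $S(g_i)\ge1/2$ and $T_j/D_j\le1/24$, so $(1-T_j/D_j)^{\ell_j-1}\ge e^{-T_j/h}$. Hence $Z\ge(ch)^m$.
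2. For $|\zeta|<2\alpha$ we have $|1-e^\zeta T_j/D_j|^{\ell_j-1}\le e^{2LT_j/D_j}\le e^{T_j/h}$. With (A.4) and the first estimate, this gives $\int|w_\zeta|\le C^m$.
3. The functions $w$ and $w^+$ differ only if some $g_i\ge24h$. For such $g_i$, (A.3) and (A.4) give $S(g_i)\le Ce^{-M/2}e^{-2g_i/h}$. Hence $\|w-w^+\|_1\le C^me^{-M/2}$.

Applying Lemma A.2 to $w$, one switch costs at most $C^L(\delta^2+e^{-M/2})+Cn^2e^{-M}$ in TV. Since $C^L=n^{o(1)}$, the sum over $2n$ switches tends to zero. ∎

### A.4 Proof for Theorem 1

**Lower bound.** Take $p=\beta$ and the kernels $\tilde k_\pm$ of Proposition 1(a). For any $B\ge12M$, put

$$K_\pm(t)=\eta\,\tilde k_\pm(Bt),\qquad\eta=c_0B^{1/2-\beta}.$$

These kernels vanish for $|t|\ge1$, and their spectral densities are $\eta\,\tilde s_\pm(\omega/B)/B$. By (4), the integral in the definition of $\mathcal K_\beta$ is at most $C\eta^2B^{2\beta-1}\int(1+u^2)^{-\beta}du$, which is at most $1$ for small $c_0$. Using (4) again,

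$$K_\pm\in\mathcal K_\beta,\qquad\|K_+-K_-\|_2\ge c\eta B^{-1/2}\ge cB^{-\beta}. \tag{A.6}$$

The factor $\eta$ only rescales the values, so it does not change TV. By the triangle inequality, every estimator satisfies

$$\mathbb E_+\|\hat k-K_+\|_2+\mathbb E_-\|\hat k-K_-\|_2\ge\|K_+-K_-\|_2\,\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big). \tag{A.7}$$

Choose $B=12M$ and $M=\lceil C\log n\log\log n\rceil$ with $C$ large. Proposition 2(a) gives $\mathrm{TV}\le1/2$, and the lower bound follows.

**Upper bound.** For $1\le j\le n/2$, let $\hat\gamma_j=(n-j)^{-1}\sum_{i\le n-j}y_iy_{i+j}$. For any square-integrable kernel,

$$\mathbb E(\hat\gamma_j-\gamma_j)^2\le\frac{Cj}n\big(k(0)^2+\|k\|_2^2\big). \tag{A.8}$$

To see this, condition on the times. Isserlis' formula and Cauchy–Schwarz bound the conditional variance of the sum by $2\sum_{i,l\le n}k(t_i-t_l)^2$, whose mean is at most $2n(k(0)^2+\|k\|_2^2)$. The conditional mean is a sum of terms $k(t_{i+j}-t_i)$, which are independent when their indices differ by at least $j$. Its variance is therefore at most $2jn\,k(0)^2$.

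For $k\in\mathcal K_\beta$, both $k(0)$ and $\|k\|_2$ are at most $1$. Let $J(t)=k(t)e^{-t}$ on $[0,1]$, and let $J_j$ be its coefficients in the orthonormal Legendre basis. The standard identity

$$\sum_{j\ge\beta}\frac{(j+\beta)!}{(j-\beta)!}J_j^2=\int_0^1\big(t(1-t)\big)^\beta J^{(\beta)}(t)^2\,dt\le C$$

shows that keeping only the degrees below $m$ costs $Cm^{-\beta}$ in $L^2$.

By (2), $\int_0^1J(t)t^i\,dt=i!\,\gamma_{i+1}$. Each basis polynomial of degree below $m$ has coefficients of total modulus at most $C^m$. Substituting $\hat\gamma$ for $\gamma$ and using (A.8), we obtain an estimator with

$$\mathbb E\|\hat J-J\|_2\le Cm^{-\beta}+C^mm!\,n^{-1/2}.$$

For $m=\lfloor\log n/(4\log\log n)\rfloor$, the last term is at most $n^{-1/4+o(1)}$. Set $\hat k(t)=e^{|t|}\hat J(|t|)$ on $[-1,1]$ and $\hat k=0$ elsewhere. ∎

### A.5 Proof for Theorem 2

**Lower bound.** Take $p=1$, $M=\lfloor P/12\rfloor$ and $B=12M$. By Proposition 1(b), the densities $\bar s_\pm(\omega/B)/B$ have the form (1) with $a(z)=(z+B)^{6M+1}$. By (4), their variances are at most $\frac1{2\pi}\int2\sigma=1$, and their $L^1$ distance is at least an absolute constant. Both systems thus lie in $\mathcal O_P$.

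Proposition 2(a) gives $\mathrm{TV}\le1/2$ for $n\le e^{cP/\log P}$. The analogue of (A.7) for the $L^1$ loss proves the lower bound.

**Testing with timestamps.** For the same $M$ and $B$, the kernels $K_\pm\in\mathcal K_1$ of (A.6) are at distance at least $c/P$. The estimator of Appendix A.6 has risk $Cn^{-1/3}$ when the times are known. By Markov's inequality, selecting the nearer kernel has error probability at most $0.05$ once $n=\lceil CP^3\rceil$. Apply this test to the two systems, after multiplying their values by $\sqrt\eta$. By Lemma A.1(b), the error probability changes by at most $2\delta n=o(1)$.

**Upper bound.** We first show that any two members of $\mathcal O_P$ satisfy

$$|s(\omega)-s'(\omega)|\le\frac{P^{CP}\,\Gamma}{1+\omega^2},\qquad\Gamma=\max_{j\le2P}|\gamma_j-\gamma'_j|. \tag{A.9}$$

By partial fractions,

$$D(z):=\int_0^\infty(k-k')(t)e^{-zt}dt=\frac{U(z)}{V(z)}.$$

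Here $V$ is the monic multiple of the product of the two polynomials $a$, and $\deg U<\deg V=:m\le2P$. By (2), $D(1-x)=\sum_{j\ge1}(\gamma_j-\gamma'_j)x^{j-1}$ near $x=0$.

The identity $U(1-x)=V(1-x)D(1-x)$ determines $U$ from the first $m$ terms of this series. The coefficients of $V(1-x)$ have total modulus at most $(P+2)^m$. Hence those of $U$ have total modulus at most $P^{CP}\Gamma$. Now

$$s(\omega)-s'(\omega)=\frac{U(i\omega)V(-i\omega)+U(-i\omega)V(i\omega)}{|V(i\omega)|^2}.$$

The numerator is even, so its degree is at most $2m-2$, and its modulus is at most $P^{CP}\Gamma(1+\omega^2)^{m-1}$. Each root $\lambda$ of $V$ satisfies $|i\omega-\lambda|\ge1$, so $|i\omega-1|\le(P+2)|i\omega-\lambda|$. The denominator is therefore at least $(1+\omega^2)^m(P+2)^{-2m}$. This proves (A.9).

The same argument with $s'=0$ and $|\gamma_j|\le1$ gives $\|k\|_2\le P^{CP}$. For $n\ge4P$, choose a member $\hat s$ of the class that minimizes $\max_{j\le2P}|\gamma_j(\hat s)-\hat\gamma_j|$ to within $n^{-1/2}$. By (A.8) and (A.9), $\mathbb E\|\hat s-s\|_1\le P^{CP}n^{-1/2}$. ∎

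### A.6 Proof for Theorem 3

**Lower bound.** Use (A.6) and (A.7) with the parameters of Proposition 2(b). They satisfy $12M\le B\le C\log^2n/\Delta$.

**Upper bound.** Let $\Lambda$ be the triangular probability density on $[-\Delta,\Delta]$, with Fourier transform $\tilde\Lambda(\omega)=\big(\frac{\sin(\omega\Delta/2)}{\omega\Delta/2}\big)^2$. Put $\mu_l=(k*\Lambda)(l\Delta)$ for integers $l$. These vanish for $|l|>1/\Delta$. For the other $l$, define

$$\hat\mu_l=\frac1{(n-2)\Delta}\sum_{i:\,1\le t_i<n-1}\ \sum_{j\ne i}y_iy_j\,\mathbf 1\big\{\lfloor t_j/\Delta\rfloor-\lfloor t_i/\Delta\rfloor=l\big\}.$$

Ordered pairs of distinct Poisson points have unit intensity, so $\mathbb E\hat\mu_l=\mu_l$.

Group the outer sum by unit intervals. The vector contributed by $[r,r+1)$ depends only on the events and the process in $[r-1,r+2)$. Its norm is at most $\sum|y_iy_j|$ over these events, which has a bounded second moment. By the finite range, contributions whose indices differ by at least $4$ are independent. Hence

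$$\mathbb E\sum_l(\hat\mu_l-\mu_l)^2\le\frac C{n\Delta^2}. \tag{A.10}$$

Let $\hat k$ be the inverse Fourier transform of

$$\hat s(\omega)=\frac{\mathbf 1\{|\omega|\le\pi/\Delta\}}{\tilde\Lambda(\omega)}\ \Delta\sum_{|l|\le1/\Delta}\hat\mu_le^{-i\omega l\Delta}.$$

On this band $\tilde\Lambda\ge4/\pi^2$. Parseval's identity and (A.10) bound the integrated variance by $C/(n\Delta)$.

For the bias, Poisson summation gives

$$\Delta\sum_l\mu_le^{-i\omega l\Delta}=\sum_{j\in\mathbb Z}(s\tilde\Lambda)(\omega+2\pi j/\Delta),\qquad\sum_{j\in\mathbb Z}\tilde\Lambda(\omega+2\pi j/\Delta)=1 .$$

By Cauchy–Schwarz, the square of the sum over $j\ne0$ in the first identity is at most $\sum_{j\ne0}s(\omega+2\pi j/\Delta)^2$. The integrated squared bias, including the part outside the band, is thus at most $C\int_{|\omega|>\pi/\Delta}s^2\le C\Delta^{2\beta}$. Therefore

$$\mathbb E\|\hat k-k\|_2\le C\big(\Delta^\beta+(n\Delta)^{-1/2}\big).$$

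If $\Delta\ge n^{-1/(2\beta+1)}$, the first term dominates. Otherwise, first merge the bins to a dyadic width within a factor $2$ of $n^{-1/(2\beta+1)}$. Rounding exact timestamps to that width gives the same bound. ∎
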